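# Robust Duality without Slater's Condition: A Sharp Integral Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

For best approximation in $L^2[0,1]$ under finitely many linear inequalities with convex compact uncertainty sets, Slater's condition guarantees robust duality, including dual attainment. We determine how far this condition can be weakened when the right-hand sides may be relaxed by an arbitrarily small relative amount. Suppose that the robust feasible set contains a closed convex neighbourhood of the origin whose modulus of asymptotic smoothness is at most $\rho$. If $\int_0^1\delta^{-1/3}\log(1/\rho(\delta))\,d\delta$ diverges, then such a relaxation yields robust duality at every target. If the integral converges, we construct a feasible set $A$ of this kind such that robust duality fails at some target for every system with convex compact uncertainty sets whose feasible set lies between $A$ and a multiple of $A$. For $\rho(\delta)=\exp(-\delta^{-\alpha})$ the critical exponent is $\alpha=2/3$. As an application, we find the sharp logarithmic sparsity condition on the data under which these relaxations always exist.

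**Keywords.** Robust duality, basic constraint qualification, best approximation, asymptotic smoothness, locally polyhedral systems.

## 1 Introduction

Let $H=L^2[0,1]$. By a *system* we mean a finite family of nonempty convex norm-compact uncertainty sets $\mathcal U_1,\dots,\mathcal U_m\subseteq H\times\mathbb R$ whose robust feasible set
$$A:=\{x\in H:\langle a_i,x\rangle\le\beta_i\ \ \forall (a_i,\beta_i)\in\mathcal U_i,\ i=1,\dots,m\}$$
is nonempty. For a target $z\in H$, consider the robust best approximation problem
$$(RP_z)\qquad \min_{x\in A}\tfrac12\|x-z\|^2$$
and its optimistic dual
$$(ODP_z)\qquad \sup_{(a_i,\beta_i)\in\mathcal U_i,\ \lambda_i\ge0}\Big\{-\tfrac12\Big\|\sum_{i=1}^m\lambda_ia_i\Big\|^2+\sum_{i=1}^m\lambda_i(\langle a_i,z\rangle-\beta_i)\Big\}.$$
*Robust duality* holds at $z$ if the two values agree and the supremum is attained.

Duality of this kind was studied in [2, 11, 12, 15] under Slater-type and closed cone conditions. Boţ, Jeyakumar and Li [4] introduced the weaker robust basic constraint qualification $(RBCQ)$. They proved [4, Theorem 6] that a system satisfies it whenever some point satisfies all the inequalities strictly.

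A Slater point can always be created by replacing each $\beta_i$ with $\beta_i+\varepsilon$, but in infinite dimensions this may change the problem drastically. To illustrate, let $(e_n)$ be an orthonormal basis, write $x_n=\langle x,e_n\rangle$, and take
$$m=1,\qquad \mathcal U_1=\overline{\operatorname{conv}}\{\tfrac1n(e_1+e_n,1):n\ge2\},\qquad A=\{x:x_1+x_n\le1\ \ \forall n\ge2\}.\tag{1}$$
The shifted constraints read $x_1+x_n\le1+n\varepsilon$, and their solution set lies in no multiple of $A$. In fact, no system whose feasible set lies in a multiple of $A$ satisfies the Slater or the closed cone condition, and no system with feasible set exactly $A$ satisfies $(RBCQ)$. Nevertheless, $(RBCQ)$ can be obtained by multiplying the right-hand sides by suitable scenario-dependent factors in $[1,1+\varepsilon]$. These claims are verified in Remark 2.

Our aim is to find out how much strict feasibility such a repair requires. We measure strict feasibility by the modulus of asymptotic smoothness $\rho$ of a convex neighbourhood of a feasible point inside $A$. A Slater point gives modulus zero, while an ordinary interior point gives a modulus of order $\delta^2$. We prove that the repair is possible for all systems with modulus $\rho$ if and only if
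$$I(\rho):=\int_0^1\delta^{-1/3}\log\frac1{\rho(\delta)}\,d\delta=\infty.$$
Thus $\exp(-\delta^{-2/3})$ suffices, but $\exp(-\delta^{-\alpha})$ with $\alpha<2/3$ does not, and neither does any power of $\delta$. The test concerns the whole class of systems with a given modulus. It is not a necessary condition for an individual system.

The closest earlier work, apart from [4], concerns polyhedrality. Locally polyhedral systems in finite dimensions are studied in [1]. Deville, Fonf and Hájek [5] approximate bounded convex bodies by locally polyhedral ones in separable polyhedral Banach spaces. From that work and from [8] we take the device of reweighting functionals so that their cluster points become inactive. Infinite-dimensional polyhedral spaces contain $c_0$ [7], so this theory does not apply to $H$, where the relevant bodies are unbounded. To our knowledge, the integral test is new in both directions.

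Section 2 collects the definitions and shows that $(RBCQ)$ forces an interior point up to finite codimension. Section 3 proves the positive result, and Section 4 constructs the matching counterexample. Section 5 treats best approximation with sparse uncertain data.

## 2 Preliminaries: Multipliers and Asymptotic Smoothness

We write $B$ for the closed unit ball of $H$, $\sigma_A$ for the support function of $A$, $N_A(x)$ for its normal cone at $x$, and $P_A$ for the metric projection onto $A$. For a system and $x\in A$, put
$$\Lambda(x):=\Big\{\sum_{i=1}^m\lambda_ia_i:\ (a_i,\beta_i)\in\mathcal U_i,\ \lambda_i\ge0,\ \sum_{i=1}^m\lambda_i(\langle a_i,x\rangle-\beta_i)=0\Big\}\subseteq N_A(x).$$
In our setting the constraint qualification of [4] reads
$$(RBCQ)\qquad N_A(x)=\Lambda(x)\quad\forall x\in A.$$
Every cone $\Lambda(x)$ is contained in the union of the increasing compact sets
$$Q_l:=\Big\{\sum_{i=1}^m\lambda_ia_i:(a_i,\beta_i)\in\mathcal U_i,\ 0\le\lambda_i\le l\Big\},\qquad l=0,1,2,\dots\tag{2}$$

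**Proposition 1** *Robust duality holds at $z$ if and only if $z-P_Az\in\Lambda(P_Az)$. It holds at every target if and only if $(RBCQ)$ holds.*

**Proof.** Let $\bar x=P_Az$. The primal value minus the dual objective equals
$$\tfrac12\Big\|z-\bar x-\sum_i\lambda_ia_i\Big\|^2+\sum_i\lambda_i(\beta_i-\langle a_i,\bar x\rangle).$$
Both terms are nonnegative, which gives the first assertion. The second follows from $N_A(x)=\{z-x:P_Az=x\}$. ■

Every nonempty closed convex subset of $H$ is the feasible set of a system with $m=1$. Indeed, describe it by countably many inequalities, scale them so that $(a_n,\beta_n)\to0$, and take the closed convex hull of these data. Requiring $(RBCQ)$ is a real restriction, as the next observation shows. The last part of its proof is the convex case of the theory of compactly epi-Lipschitzian sets [3].

**Proposition 2** *If $(RBCQ)$ holds, then the closed affine hull of $A$ has finite codimension, and $A$ has nonempty interior relative to it.*

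**Proof.** After a translation, $0\in A$. Let $V$ be the closed linear span of $A$. The closed sets $A+Q_l$ cover $H$, so by Baire's theorem one of them contains a ball of some radius $r>0$. Projecting onto $V^\perp$ shows that $V^\perp$ is finite-dimensional. Projecting onto $V$ gives $z+r(B\cap V)\subseteq A+P_VQ_l$ for some $z\in V$.

Choose an $r/2$-net $d_1,\dots,d_N\in\operatorname{span}A$ for $P_VQ_l$, and let $D$ be its convex hull. Comparing support functions gives $z+\frac r2(B\cap V)\subseteq A+D$. For large $n$ we can write $d_i=n(x_i-y_i)$ with $x_i,y_i\in A$. Then $A+D+n\sum_iy_i\subseteq(1+nN)A$, so $A$ has interior in $V$. ■

From now on we consider feasible sets with an interior point. We place that point at the origin, which amounts to replacing each $\beta_i$ with its slack there.

A *body* is a closed convex set $W\subseteq H$, possibly unbounded, with $0\in\operatorname{int}W$. Its gauge $\gamma_W(x):=\inf\{t>0:x\in tW\}$ is Lipschitz. Following the usual definition for norms (see [13]), its *modulus of asymptotic smoothness* is
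$$\rho_W(\delta):=\sup\Big\{\limsup_{n\to\infty}\gamma_W(x+\delta v_n)-1:\ x\in W,\ v_n\in B,\ v_n\to0\text{ weakly}\Big\}.$$
A *modulus* is a nondecreasing function $\rho:(0,1]\to(0,1]$. The body $W$ is *$\rho$-smooth* if $\rho_W(\delta)\le\rho(\delta)$ for all sufficiently small $\delta>0$.

**Remark 1** If $0$ is a Slater point, the vectors $a_i/\beta_i$ form a compact set. Then $\gamma_A$ is weakly sequentially continuous, so $A$ is $\rho$-smooth for every modulus $\rho$. At the other extreme, $\rho_B(\delta)=\sqrt{1+\delta^2}-1$.

Let $0\in A$ and $\varepsilon>0$. A *relative $\varepsilon$-relaxation* of the system is a system $\mathcal U_1',\dots,\mathcal U_m'$ such that
$$\{(a,(1+\varepsilon)\beta):(a,\beta)\in\mathcal U_i\}\subseteq\mathcal U_i'\subseteq\{(a,(1+\varepsilon')\beta):(a,\beta)\in\mathcal U_i,\ 0\le\varepsilon'\le\varepsilon\}.\tag{3}$$
The set on the right is compact, and it is convex because $\beta\ge0$ on $\mathcal U_i$. A relaxation has the same coefficient functions as the original system, and its feasible set $A'$ satisfies $A\subseteq A'\subseteq(1+\varepsilon)A$.

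## 3 An Integral Condition for Robust Duality

Throughout this section $\rho$ is a modulus with $I(\rho)=\infty$. By monotonicity,
$$\sum_{p\ge1}2^{-2p/3}\log\frac1{\rho(2^{1-p})}=\infty.\tag{4}$$
Fix an integer $p_0\ge1$ and define
$$\tau_p:=2^p\rho(2^{1-p})\quad(p\ge p_0),\qquad c(t):=\sup_{p\ge p_0}2^{-p}(2t-\tau_p)_+\quad(t\ge0).$$
The function $c$ is nondecreasing, $1$-Lipschitz and unbounded, with $c(0)=0$. Moreover,
$$c(t)\ge2^{-p}t\quad\text{whenever }t\ge\tau_p.\tag{5}$$
Call a finite or infinite sequence $t_1,t_2,\dots$ of positive numbers *admissible* if
$$\sum_l c\Big(\Big(\sum_{n_{l-1}<i\le n_l}t_i^2\Big)^{1/2}\Big)\le9$$
for all finite choices of indices $0\le n_0<n_1<\cdots$ in its range. The empty sequence is admissible.

The following lemma will supply the new right-hand sides. The expression in (7) is a one-sided version of the dyadic potential of Hedberg and Wolff [10], and Step 2 is an energy estimate of the kind used to bound capacities.

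**Lemma 3** *There is a function $\Psi$ from the finite admissible sequences to $[0,1]$, nondecreasing under extension, with the following property. Let $(t_i)$ be an infinite admissible sequence, and put $\Psi_n:=\Psi(t_1,\dots,t_n)$ and $\Psi_\infty:=\lim_n\Psi_n$. Then for every nonnegative $\xi\in\ell^2$ there is $n\ge0$ with*
$$\sum_{i>n}\xi_it_i<\Psi_\infty-\Psi_n.$$

**Proof.** Put $T_0=0$ and $T_n=t_1^2+\dots+t_n^2$. For $j\ge0$, a *$j$-interval* is an interval $[l4^{-j},(l+1)4^{-j})$ with $l$ an integer. For a finite admissible sequence $t_1,\dots,t_n$, let $\nu_j$ be the number of $j$-intervals that meet $\{T_0,\dots,T_n\}$.

*Step 1: counting intervals.* We find numbers $w_j\ge0$, independent of the sequence, such that
$$\sum_jw_j^{2/3}=\infty\qquad\text{and}\qquad\sum_jw_j2^{-j}\nu_j\le224.\tag{6}$$
Pick a point $T_i$ in each of the first, third, fifth, … occupied $j$-intervals. Consecutive chosen points are at least $4^{-j}$ apart, so
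$$\nu_j\le2+2\sum_i\min\{1,4^jt_i^2\}.$$

For $p\ge p_0$ let $G_p:=\{j\ge0:2^{j+p}\tau_p\le1\}$. Suppose that $G_p\ne\emptyset$, so that $\tau_p\le1$. Read the sequence from left to right, and close a block as soon as the squares of its terms with $t_i\le\tau_p$ sum to at least $\tau_p^2$. This sum is then at most $2\tau_p^2$. By (5) and admissibility there are at most $9\cdot2^p/\tau_p$ closed blocks. Hence
$$\sum_{t_i\le\tau_p}t_i^2\le18\cdot2^p\tau_p+\tau_p^2\le19\cdot2^p\tau_p.$$
We also have $\sum_{j\in G_p}2^j\le2/(2^p\tau_p)$ and $\sum_{j\ge0}\min\{2^{-j},2^jt^2\}\le4t$. Treating small and large terms separately, we obtain
$$\sum_{j\in G_p}2^{-j}\nu_j\le80+8\sum_{t_i>\tau_p}t_i.$$
By (5), $\sum_{p:\,\tau_p<t}2^{-p}t\le2c(t)$, and admissibility gives $\sum_ic(t_i)\le9$. Multiplying the last display by $2^{-p}$ and summing over $p$ proves the second part of (6), with
$$w_j:=\sum_{p:\,j\in G_p}2^{-p}.$$
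Comparison with a geometric series gives $\sum_{p:\,j\in G_p}2^{-2p/3}\le3w_j^{2/3}$. Since $|G_p|\ge\log_2(1/\rho(2^{1-p}))-2p$, the first part of (6) follows from (4).

*Step 2: a greedy choice of masses.* Fix $J\ge0$. Define $q_0,q_1,\dots$ recursively, taking for $q_i$ the least nonnegative number such that
$$\sum_{j=0}^J4^jC_j(i)^2\ge1.\tag{7}$$
Here $C_j(i)$ is the sum of those $q_{i'}$, $i'\le i$, for which $T_{i'}$ lies in the same $j$-interval as $T_i$. The number $q_i$ depends only on $J$ and $t_1,\dots,t_i$, and equality holds in (7) when $q_i>0$.

Let $\mu=q_0+\dots+q_n$, and let $\mu(E)$ be the part of this sum with $T_i\in E$. For a $j$-interval $E$, the sum $\sum_{T_i\in E}q_iC_j(i)^2$ is an upper Riemann sum for $\int_0^{\mu(E)}u^2\,du$. Therefore
$$\mu=\sum_{i=0}^nq_i\sum_{j=0}^J4^jC_j(i)^2\ \ge\ \frac13\sum_{j=0}^J4^j\sum_{j\text{-intervals }E}\mu(E)^3\ \ge\ \frac{\mu^3}3\sum_{j=0}^J\frac{4^j}{\nu_j^2}.$$
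Hölder's inequality and (6) give
$$\sum_{j=0}^Jw_j^{2/3}\le224^{2/3}\Big(\sum_{j=0}^J\frac{4^j}{\nu_j^2}\Big)^{1/3}.$$
Thus $\mu\to0$ as $J\to\infty$, uniformly over all finite admissible sequences.

For each $l\ge1$ choose $J_l$ such that always $\mu\le4^{-l}$, and denote the corresponding masses by $q_i^{(l)}$. Set
$$\Psi(t_1,\dots,t_n):=\sum_{l\ge1}2^l\sum_{0\le i<n}q_i^{(l)}\in[0,1].$$

*Step 3: infinite sequences.* For an infinite admissible sequence, $(T_n)$ is increasing, and it is bounded because $c$ is unbounded. For each $j$ it therefore stays eventually in one $j$-interval. Let $n_j$ be the first index at which it lies there. Then $\sum_{i>n_j}t_i^2\le4^{-j}$.

Applying (7) with $J=J_l$ and $i$ large gives $\sum_j4^j(\Psi_\infty-\Psi_{n_j})^2\ge4^l$. As $l$ is arbitrary,
$$\sum_j4^j(\Psi_\infty-\Psi_{n_j})^2=\infty.$$
On the other hand, the vectors $u_j:=2^j(t_i\mathbf 1_{\{i>n_j\}})_i\in\ell^2$ satisfy $0\le\langle u_j,u_{j'}\rangle\le2^{-|j-j'|}$. Their Gram matrix has norm at most $3$, so
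$$\sum_j4^j\Big(\sum_{i>n_j}\xi_it_i\Big)^2\le3\|\xi\|^2<\infty.$$
The required inequality thus holds for some $n=n_j$. ■

We can now prove the positive half of the test.

**Theorem 4** *Let $\rho$ be a modulus with $I(\rho)=\infty$, and assume that the feasible set of a system contains a $\rho$-smooth body $W$. Then for every $\varepsilon>0$ the system has a relative $\varepsilon$-relaxation that satisfies $(RBCQ)$. Near each of its points, the relaxed feasible set is described by finitely many of the relaxed inequalities.*

**Proof.** Choose $p_0$ such that $\rho_W(2^{1-p})\le\rho(2^{1-p})$ for $p\ge p_0$. Data with $\beta=0$ have $a=0$ and impose no constraint. Put
$$K:=\bigcup_{i=1}^m\overline{\{a/\beta:(a,\beta)\in\mathcal U_i,\ \beta>0\}},$$
where the closures are taken in norm. Then $A=\{x:\langle k,x\rangle\le1\ \forall k\in K\}$, and the case $K=\emptyset$ is trivial. The function $\sigma:=\sigma_W$ is weakly lower semicontinuous and maps $K$ into $[0,1]$. In particular, $K$ is bounded. As a finite union of bounded closed convex sets, it is weakly compact and weakly metrizable.

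*Step 1: the dual form of smoothness.* We claim that if $k_n\to k$ weakly in $K$, then
$$\liminf_n\big[\sigma(k_n)-c(\|k_n-k\|)\big]\ge\sigma(k).\tag{8}$$
This is the standard duality between asymptotic smoothness and asymptotic convexity (compare [9]).

We may assume that $\|k_n-k\|\to t$. If $c(t)=0$, lower semicontinuity suffices. Otherwise $t>0$, and $v_n:=(k_n-k)/\|k_n-k\|$ is weakly null. For $x\in W$,
$$\langle k_n,x+\delta v_n\rangle\le\sigma(k_n)\gamma_W(x+\delta v_n)\le\sigma(k_n)+(\gamma_W(x+\delta v_n)-1)_+.$$
With $\delta=2^{1-p}$ and $p\ge p_0$, this gives $\langle k,x\rangle+2^{-p}(2t-\tau_p)\le\liminf_n\sigma(k_n)$. Taking suprema over $x$ and $p$ proves (8).

*Step 2: a tree of constraints.* We construct a finitely branching tree with finitely many nodes at level $0$. Each node $s$ carries a weakly compact set $K_s\subseteq K$ and a point $k_s\in K_s$. The sets at level $0$ cover $K$, and each $K_s$ is the union of the sets of the children of $s$. If $s$ has level $n$ and $s_0,\dots,s_n=s$ is the path to it, we require for all $k\in K_s$ that
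$$|\langle k-k_s,y\rangle|\le16^{-n}\quad\text{for }y\in\{e_1,\dots,e_n,k_{s_0},\dots,k_{s_n}\},\tag{9}$$
$$\sigma(k)\ge\sigma(k_s)+c(\|k-k_s\|)-16^{-n}.\tag{10}$$
To construct level $n$, regard each point of a parent set (of $K$, if $n=0$) as a candidate for $k_s$. By (8) it has a weakly closed relative neighbourhood on which (9) and (10) hold. Finitely many of these neighbourhoods cover the parent set, and they define its children.

Along a branch $(s_n)$ write
$$k_n:=k_{s_n},\qquad d_n:=k_n-k_{n-1},\qquad t_n:=\|d_n\|+2^{-n}.$$
By (9), $\bigcap_nK_{s_n}$ is a single point $k_\infty$, and any sequence whose $n$-th term lies in $K_{s_n}$ converges weakly to $k_\infty$. Every point of $K$ is the limit of a branch.

For $l<n$, (9) gives $|\langle d_n/t_n,d_l/t_l\rangle|\le32\cdot4^{-n}$. The Gram matrix of $(d_n/t_n)$ thus has diagonal entries at most $1$ and summable off-diagonal entries. Consequently
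$$\sum_n\langle d_n/t_n,x\rangle^2<\infty\qquad\forall x\in H.\tag{11}$$
For $n<n'$, expanding the square and using (9) gives $\sum_{n<i\le n'}\|d_i\|^2\le\|k_{n'}-k_n\|^2+5\cdot16^{-n}$. Hence
$$\Big(\sum_{n<i\le n'}t_i^2\Big)^{1/2}\le\|k_{n'}-k_n\|+3\cdot2^{-n}.$$
By (10), the value of $c$ at the left-hand side is at most $\sigma(k_{n'})-\sigma(k_n)+4\cdot2^{-n}$. Over consecutive blocks these bounds sum to at most $1+8$. Thus $(t_n)$ is admissible.

*Step 3: the relaxation.* For a node $s$ of level $n$, put $\Psi_s:=\Psi(t_1,\dots,t_n)$, computed along the path to $s$. Choose an index $i(s)$ and $(a_s,\beta_s)\in\mathcal U_{i(s)}$ with $\beta_s>0$ such that $\tilde k_s:=a_s/\beta_s$ satisfies $\|\tilde k_s-k_s\|\le4^{-n}$. Let $\mathcal U_i'$ be the closed convex hull of
$$\{(a,(1+\varepsilon)\beta):(a,\beta)\in\mathcal U_i\}\ \cup\ \{(a_s,(1+\varepsilon\Psi_s)\beta_s):i(s)=i\}.$$
These sets satisfy (3) and are compact.

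Suppose that $x$ satisfies the node inequalities
$$\langle\tilde k_s,x\rangle\le1+\varepsilon\Psi_s\quad\text{for all }s.\tag{12}$$
We claim that, on every branch,
$$\langle k_\infty,x\rangle<1+\varepsilon\Psi_\infty.\tag{13}$$
Define $\xi_i:=\varepsilon^{-1}\big(|\langle d_i/t_i,x\rangle|+4\cdot2^{-i}\|x\|\big)$, so that $\xi\in\ell^2$ by (11). For every $n$,
$$\langle k_\infty-\tilde k_{s_n},x\rangle\le\sum_{i>n}|\langle d_i,x\rangle|+4^{-n}\|x\|\le\varepsilon\sum_{i>n}\xi_it_i.$$
By Lemma 3 this is less than $\varepsilon(\Psi_\infty-\Psi_{s_n})$ for some $n$. Adding (12) for $s=s_n$ proves (13).

In particular, (12) implies $x\in(1+\varepsilon)A$. The relaxed feasible set $A'$ is therefore defined by (12) alone.

*Step 4: local finiteness.* Fix $x\in A'$, and suppose that the slack in (12) tends to $0$ along a sequence of distinct nodes $s^l$. Each level is finite. After passing to a subsequence, there is thus a branch $(s_n)$ such that, for each $n$, the node $s^l$ descends from $s_n$ for all large $l$. Then $\tilde k_{s^l}\to k_\infty$ weakly and $\liminf_l\Psi_{s^l}\ge\Psi_\infty$. This gives $\langle k_\infty,x\rangle\ge1+\varepsilon\Psi_\infty$, contrary to (13).

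Hence all but finitely many slacks at $x$ are bounded away from $0$. Since the vectors $\tilde k_s$ are bounded, $A'$ coincides near $x$ with the polyhedron given by the finitely many active node inequalities. By Farkas' lemma, every element of $N_{A'}(x)$ is a nonnegative combination of the corresponding $a_s$. Grouping the terms according to $i(s)$ and using the convexity of $\mathcal U_i'$ yields $(RBCQ)$. ■

**Remark 2** The relaxation cannot be omitted from Theorem 4, and the conclusion cannot be reached through the Slater or closed cone conditions. The set $A$ in (1) contains the body $\{x:\sup_n|x_n|\le1/2\}$, whose modulus vanishes for $\delta\le1/2$. So Theorem 4 applies to it.

Let $D:=\overline{\operatorname{conv}}\{e_1+e_n:n\ge2\}$. This bounded noncompact set cannot be covered by countably many compact sets. Otherwise, by Baire's theorem, one of them would contain a nonempty relatively open part of $D$, and hence a homothetic copy of $D$. Since $D\subseteq N_A(e_1)$, it follows from (2) that no system with feasible set $A$ satisfies $(RBCQ)$.

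Now take any system with feasible set $A'\subseteq RA$ for some $R>0$. The closed cone condition says that the convex cone generated by its data and $(0,1)$ is closed. By the separation theorem this cone then equals $\operatorname{epi}\sigma_{A'}$. As $\sigma_{A'}\le R$ on $D$, we would get $D\subseteq\bigcup_lQ_l$, which is impossible. Slater's condition fails too, since it implies the closed cone condition [4, proof of Theorem 6].

## 4 Sharpness of the Integral Condition

When the integral converges, robust duality may be out of reach even if we allow different coefficient functions, any finite number of uncertain constraints, and any constant factor in place of $1+\varepsilon$. We reach a boundary point by steps that are almost invisible to the sets $Q_l$, as in arguments of Erdős [6] and Fonf [7]. A bisection procedure keeps the step lengths square summable.

Given a modulus $\rho$, set $\rho(u):=\rho(1)$ for $u>1$, and define
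$$\omega(\delta):=\int_0^\delta u\rho(u)\,du,\qquad W_\rho:=\Big\{x\in H:\sum_n\omega(|x_n|)\le1\Big\}.$$
The function $\omega$ is convex, strictly increasing and unbounded, and
$$\tfrac14\delta^2\rho(\delta/2)\le\omega(\delta)\le\tfrac12\delta^2\rho(\delta).\tag{14}$$
Thus $W_\rho$ is a body containing $B$.

It is also $\rho$-smooth. Indeed, if $x\in W_\rho$ and $v\in B$ have disjoint supports and $\delta\le1$, then (14) gives $\sum_n\omega(|x_n+\delta v_n|)\le1+\rho(\delta)$. By convexity, $\gamma_{W_\rho}(x+\delta v)\le1+\rho(\delta)$. The general case follows because the gauge is Lipschitz and finitely supported vectors are dense in $W_\rho$.

**Theorem 5** *Let $\rho$ be a modulus with $I(\rho)<\infty$. There is a system with $m=1$ whose feasible set $A$ is a $\rho$-smooth body containing $W_\rho$ and has the following property. For every system whose feasible set $A'$ satisfies $A\subseteq A'\subseteq RA$ for some $R\ge1$, there is $\bar x\in A'$ with*
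$$\Lambda(\bar x)=\{0\}\ne N_{A'}(\bar x).$$
*In particular, every such system violates $(RBCQ)$.*

**Proof.** *Step 1: the body.* For $j\ge0$ put $\delta_j:=\omega^{-1}(2^{-j})$. For $0<\delta<\delta_0$, the number of $j$ with $\delta_j>\delta$ is at most $1+\log_2(1/\omega(\delta))$. By (14) and $I(\rho)<\infty$,
$$S:=\sum_{j\ge0}\delta_j^{2/3}=\frac23\int_0^{\delta_0}\delta^{-1/3}\,\#\{j:\delta_j>\delta\}\,d\delta<\infty.$$
Put $h_j:=2^{-j}\delta_j^{-1/3}/S$.

Say that $0$ has *order* $0$, and that an odd multiple of $2^{-j}$ in $(0,1)$ has order $j$. Consider the following countable tree. The root has label $0$. A node with label $q$ has infinitely many children with label $q'$ for each dyadic rational $q'\in(q,1)$. Write $q(r)$ for the label of $r$, and $r\preceq s$ if $r$ is $s$ or an ancestor of $s$. Put $h(r):=h_j$ when $q(r)$ has order $j$.

Index the orthonormal basis by the nodes, and define
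$$k_s:=\sum_{r\preceq s}h(r)e_r,\qquad A_0:=\{x:\langle k_s,x\rangle\le1\text{ for all }s\}.$$
A path contains at most $2^j$ nodes whose labels have order $j$. If $x\in W_\rho$, Jensen's inequality bounds the sum of the absolute values of any $2^j$ coordinates of $x$ by $2^j\delta_j$. Hence $\langle k_s,x\rangle\le\sum_jh_j2^j\delta_j=1$, and so $W_\rho\subseteq A_0$.

Set $A:=\overline{A_0+W_\rho}$. Then $W_\rho\subseteq A_0\subseteq A\subseteq2A_0$. For $y\in A_0$ and any $w\in H$ we have $\gamma_A(y+w)\le\max\{1,\gamma_{W_\rho}(w)\}$. Since $\gamma_A$ is Lipschitz, it follows that $A$ is $\rho$-smooth. By Section 2, $A$ is the feasible set of a system with $m=1$.

*Step 2: monotonicity.* Fix a system with feasible set $A'$ as in the statement, and let $Q_l$ be its sets (2). Write $O:=\operatorname{int}A'$ and $\gamma:=\gamma_{A'}$. We have $A_0\subseteq A'\subseteq2RA_0$.

Put $g_r:=e_r/h(r)$. Then $\langle k_s,g_r\rangle$ equals $1$ if $r\preceq s$, and $0$ otherwise. If $r\preceq r'$, the ray through $g_{r'}-g_r$ therefore lies in $A_0$, so this vector is a recession direction of $A'$. Consequently, for $b\ge0$,
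$$x+bg_r\in O\ \text{ and }\ r\preceq r'\quad\Longrightarrow\quad x+bg_{r'}\in O.\tag{15}$$

*Step 3: bisection.* Let $b_j:=3R\,2^{-j}$. We construct points $x^j\in O$ and nodes $r_j$ with $q(r_j)\in2^{-j}\mathbb Z$ such that
$$x^j+b_jg_r\notin O\quad\text{whenever }r\succeq r_j\text{ and }q(r)<q(r_j)+2^{-j}.\tag{16}$$
Start with $x^0=0$ and the root $r_0$. Then (16) holds because $\langle k_r,b_0g_r\rangle=3R>2R$. Given $x^j$ and $r_j$, let $q^*:=q(r_j)+2^{-j-1}$. This number has order $j+1$.

*Case (a).* Suppose that $x^j+b_{j+1}g_r\notin O$ for all $r\succeq r_j$ with $q(r)<q^*$. Take $x^{j+1}:=x^j$ and $r_{j+1}:=r_j$.

*Case (b).* Otherwise choose $r\succeq r_j$ with $q(r)<q^*$ and $x^j+b_{j+1}g_r\in O$. Let $r_{j+1}$ be a child of $r$ with label $q^*$, and put
$$x^{j+1}:=x^j+b_{j+1}g_{r_{j+1}}.$$
By (15), $x^{j+1}\in O$. Suppose that $x^{j+1}+b_{j+1}g_{r'}\in O$ for some $r'\succeq r_{j+1}$ with $q(r')<q^*+2^{-j-1}$. By (15) we may replace $g_{r_{j+1}}$ with $g_{r'}$. This gives $x^j+b_jg_{r'}\in O$, contrary to (16). So (16) holds for $j+1$.

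In case (b) there are infinitely many choices for $r_{j+1}$. The corresponding increments are orthogonal and have equal norms, so they tend to zero uniformly on the compact set $Q_j$. We choose the child such that
$$|\langle a,x^{j+1}-x^j\rangle|\le2^{-j-2}\min_{i\le j}\,(1-\gamma(x^i))\qquad\forall a\in Q_j.\tag{17}$$
This inequality is trivial in case (a).

*Step 4: the limit point.* Case (b) occurs infinitely often. Otherwise $x^j$ and $r_j$ would eventually be constant, and (16) with $r=r_j$ and $b_j\to0$ would contradict the openness of $O$.

The nonzero increments $x^j-x^{j-1}=b_jg_{r_j}$ are orthogonal, with norms $b_j/h_j=3RS\delta_j^{1/3}$. These norms are square summable, so $x^j$ converges to some $\bar x\in A'$. Along the indices with a nonzero increment, the points $x^j+b_jg_{r_j}\notin O$ also converge to $\bar x$. Thus $\bar x$ is a boundary point of the body $A'$, and $N_{A'}(\bar x)\ne\{0\}$.

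Suppose that $0\ne a\in\Lambda(\bar x)$. As $0\in O$, we can scale $a$ so that $\langle a,\bar x\rangle=1$, and then $\langle a,\cdot\rangle\le\gamma$. Choose $l$ with $a\in Q_l$. Summing (17) over $j\ge l$ gives
$$0<1-\gamma(x^l)\le\langle a,\bar x-x^l\rangle\le\tfrac12(1-\gamma(x^l)),$$
a contradiction. ■

Together the two theorems give the announced characterization.

**Corollary 6** *For a modulus $\rho$, the following are equivalent:*

(i) *$I(\rho)=\infty$.*

(ii) *Every system whose feasible set contains a $\rho$-smooth body has, for each $\varepsilon>0$, a relative $\varepsilon$-relaxation with robust duality at every target.*

(iii) *For every $\rho$-smooth body $A$ there is a system with robust duality at every target whose feasible set lies between $A$ and a multiple of $A$.*

*For $\rho(\delta)=\exp(-\delta^{-\alpha})$ with $\alpha>0$, these statements hold exactly when $\alpha\ge2/3$.*

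**Proof.** In view of Proposition 1, Theorem 4 gives (i) ⇒ (ii) and Theorem 5 gives (iii) ⇒ (i). The implication (ii) ⇒ (iii) holds because every body is the feasible set of a system. In the special case, $I(\rho)=\int_0^1\delta^{-1/3-\alpha}\,d\delta$. ■

**Remark 3** The proof of Theorem 5 uses only that the sets $Q_l$ are compact and increasing. It therefore applies to every linear description of $A'$ whose coefficient functions lie in a $\sigma$-compact set, since the linear span of such a set is again $\sigma$-compact. In particular, the basic constraint qualification with finitely supported multipliers (see [14]) fails for every countable linear description of $A'$. It also fails for every linear description depending norm-continuously on a parameter in a closed subset of $\mathbb R^d$.

## 5 Best Approximation with Sparse Uncertain Data

We finish with a form of the test that can be read from the data. For $a\in H$, let $a_1^*\ge a_2^*\ge\cdots$ be the nonincreasing rearrangement of $(|\langle a,e_n\rangle|)_n$. For $\theta>0$, consider the condition
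$$(S_\theta)\qquad\exists M>0:\quad\sum_{n\ge1}\frac{a_n^*}{\log^\theta(n+1)}\le M\beta\qquad\forall(a,\beta)\in\mathcal U_1\cup\dots\cup\mathcal U_m.$$
Unlike Slater's condition, it allows the slacks $\beta$ to tend to zero, provided that the coefficients of $a$ shrink with them.

**Theorem 7** *Let $\theta>0$.*

(i) *If $\theta\le3/2$, then every system satisfying $(S_\theta)$ has, for each $\varepsilon>0$, a relative $\varepsilon$-relaxation with robust duality at every target.*

(ii) *If $\theta>3/2$, then there is a system with $m=1$ satisfying $(S_\theta)$ such that, for each $\varepsilon>0$, every relative $\varepsilon$-relaxation fails robust duality at some target.*

**Proof.** Let $\rho(\delta):=\exp(-\delta^{-1/\theta})$. We show that $(S_\theta)$ holds if and only if $A$ contains a positive multiple of $W_\rho$.

For $x\in W_\rho$ we have $n\,\omega(x_n^*)\le1$. By (14) this gives $x_n^*\le C\log^{-\theta}(n+1)$, where $C$ depends only on $\theta$. Under $(S_\theta)$, the rearrangement inequality yields $\langle a,x\rangle\le CM\beta$. Thus $(CM)^{-1}W_\rho\subseteq A$.

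Conversely, for sufficiently small $\eta>0$,
$$\sum_n\omega\big(\eta\log^{-\theta}(n+1)\big)\le\sum_n(n+1)^{-\eta^{-1/\theta}}\le1.$$
Hence $W_\rho$ contains every vector obtained by placing finitely many of the numbers $\eta\log^{-\theta}(n+1)$ in distinct coordinates, with arbitrary signs. If $\kappa W_\rho\subseteq A$, testing the constraints on these vectors gives $(S_\theta)$ with $M=1/(\kappa\eta)$.

For small $\delta$, the modulus of $\kappa W_\rho$ is at most $\exp(-\kappa^{1/\theta}\delta^{-1/\theta})$. The integral of this modulus diverges when $\theta\le3/2$, so (i) follows from Theorem 4 and Proposition 1. When $\theta>3/2$ we have $I(\rho)<\infty$, and the system of Theorem 5 proves (ii). ■

**Remark 4** A bound $\|(a_n^*)\|_{\ell^1}\le M\beta$ implies $(S_{3/2})$ and is therefore sufficient. The data of the system in (ii) satisfy $a_n^*\le M\beta\,n^{-1}\log^\theta(n+1)$. So the corresponding bound in $\ell^q$ is insufficient for every $q>1$.
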